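# Non-Convergence and Self-Organized Criticality of Stochastic Gradient Descent with a Running-Median Cutoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** The AdaVar algorithm of Engquist, Ren and Yang takes a noisy gradient step when the objective is below a cutoff and restarts otherwise. Its theory uses prescribed cutoffs, while its implementation uses the running median of past objective values. We determine the long-time behavior of the median rule on Morse objectives. The cutoff converges to the global minimum value, but the iterates do not converge: asymptotically, exactly half of the steps are restarts. For noise of size $n^{-\alpha}$ in dimension $d$, there is a phase transition at $\alpha d=1$. Below it, we find the sharp boundary between convergent and non-convergent prescribed cutoffs and prove that the median tunes itself to that boundary. Above it, the algorithm oscillates, and the number of escapes from the minimizer is asymptotic to an explicit multiple of $(\log n)^{1+1/(2\alpha)}$. The proofs treat the discrete algorithm and every fixed quantile.

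## 1. Introduction

A classical way to minimize a nonconvex function $f:\mathbb R^d\to\mathbb R$ is to perturb gradient descent,
$$X_{n+1}=X_n-\eta G(X_n)+\sigma_n\psi_n ,$$
where $G=\nabla f$ and the $\psi_n$ are independent standard Gaussian vectors. When $\sigma_n$ depends only on time, the classical convergence theory lets it decay no faster than $1/\sqrt{\log n}$ [2, 5].

Engquist, Ren and Yang [4] obtained an algebraic rate by making the noise depend on the objective value. Their AdaVar iteration is
$$X_{n+1}=\begin{cases}X_n-\eta G(X_n)+\sigma_n\psi_n,& f(X_n)<f_n,\\ \phi_n,& f(X_n)\ge f_n,\end{cases}\tag{1.1}$$
where $\phi_n$ is a random point of the search domain. In their theorem, the cutoffs $f_n$ decrease to $f^*=\min f$ at a prescribed speed. This requires knowing $f^*$ and the volumes of the sublevel sets. Their experiments [4, Section 5.1] avoid this requirement by taking
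$$\sigma_n=\sigma_0n^{-\alpha},\qquad f_n=\operatorname{median}\{f(X_1),\dots,f(X_n)\}.\tag{1.2}$$

We ask which cutoff schedule the median selects, and whether that schedule is a convergent one.

There is a feedback in (1.2). Time spent at the minimizer pulls the median down toward the noise level, until a fluctuation triggers a restart. Time spent restarting pushes the median up, until a restart is accepted. We prove that this feedback prevents convergence. For $\alpha d<1$ it holds the cutoff on the exact boundary of the convergent schedules. For $\alpha d>1$ it produces long oscillations.

The existing convergence theory for noise that depends on the objective value rests on knowledge of $f^*$ [1, 3, 7, 11, 14]. Estimates of $f^*$ from past iterates are tested numerically in [3], and [7] points out that they destroy the Markov property used in the proofs. We know of no earlier analysis of (1.2).

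Acceptance by rank has been studied in the hiring problem [8, 9], and some rank-driven processes are known to find a critical threshold by themselves [6, 12]. In those models the new values are independent samples. Here an accepted value determines the next one, at a shrinking scale. From [4] we take the idea of comparing the rates of jumping into and out of a sublevel set, and we compute both rates to leading exponential order.

Section 2 states the results and Section 3 proves them. Section 4 applies them to the examples of [4], and Section 5 discusses what remains open.

## 2. Statement of Main Results

We make two assumptions on the objective.

- **A1.** $f\in C^3(\mathbb R^d)$ and $G$ is $L$-Lipschitz. As $|x|\to\infty$, we have $f(x)\to\infty$ and $\liminf|G(x)|>0$.
- **A2.** All critical points are nondegenerate. The global minimizer $x^*$ is unique and lies in the interior of the compact search domain $\mathfrak X$.

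The iteration starts from any $X_1\in\mathfrak X$ and is specified as follows.

- **B1.** $0<\eta<2/L$.
- **B2.** $\phi_n=\Phi(X_n,\xi_n)$, where the $\xi_n$ are i.i.d. and independent of the $\psi_n$. The law of $\Phi(x,\xi_n)$ has a density on $\mathfrak X$ lying between two positive constants independent of $x$.
- **B3.** $\sigma_n=\sigma_0n^{-\alpha}$ with $\sigma_0,\alpha>0$. For a fixed $q\in(0,1)$, the cutoff $f_n$ is the $(\lfloor qn\rfloor+1)$-th smallest of $f(X_1),\dots,f(X_n)$.

Assumption B2 covers uniform restarts. It also covers Gaussian steps of fixed variance conditioned to land in $\mathfrak X$, with centers clipped to a bounded set. For $q=1/2$, B3 makes the same decisions as (1.2).

Let $\beta_1,\dots,\beta_d$ be the eigenvalues of $H=\nabla^2f(x^*)$. With independent standard normal variables $\zeta_i$, put
$$\lambda_i=\frac1{\eta(2-\eta\beta_i)},\qquad \lambda=\max_i\lambda_i,\qquad Q=\frac12\sum_{i=1}^d\lambda_i\zeta_i^2 .$$

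We first locate the boundary of convergence for prescribed cutoffs.

**Theorem 2.1.** *Assume A1–A2 and B1–B2. Let $\sigma_n=n^{-\alpha+o(1)}$ with $0<\alpha d<1$ and $\sigma_{n+1}/\sigma_n=1+O(1/n)$. Let $f_n$ be deterministic, with $f_n-f^*\sim a\sigma_n^2\log n$ for some $a>0$.*

1. *If $a>\lambda\alpha d$, then for a constant $C$,*
$$\mathbb P\big(|X_n-x^*|>C\sigma_n\sqrt{\log n}\big)\le n^{\alpha d-a/\lambda+o(1)}.$$
2. *If $a<\lambda\alpha d$, then step $n$ is a restart with probability tending to one.*

Call $n$ a *descent time* if $f(X_n)<f_n$, and a *restart time* otherwise.

**Theorem 2.2.** *Assume A1–A2 and B1–B3. Almost surely, $f_n\to f^*$, the descent times have asymptotic density $q$, and*
$$\limsup_{n\to\infty}\Big|\frac1n\#\{k\le n:|X_k-x^*|\le\epsilon\}-q\Big|\le C\epsilon^d\qquad(\epsilon>0).$$
*In particular, $X_n$ does not converge to $x^*$ in probability. For uniform restarts, the empirical measure of the iterates converges almost surely to $q\delta_{x^*}+(1-q)\,\mathcal U(\mathfrak X)$.*

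An *entry* is a descent time that follows a restart time, and an *escape* is a restart time that follows a descent time. Write $\tau_1<\bar\tau_1<\tau_2<\bar\tau_2<\cdots$ for the entries and escapes, and $E_n$ for the number of entries up to time $n$. Set
$$t_n=\frac{f_n-f^*}{\sigma_n^2\log n},\qquad \kappa=\frac1{2\alpha},\qquad m=\mathbb E\,Q^\kappa,\qquad \mu=m\lambda^{-\kappa}.$$

**Theorem 2.3.** *Assume A1–A2 and B1–B3. The following hold almost surely.*

1. *If $\alpha d<1$, then $t_n\to\lambda\alpha d$ and $E_n=n^{1-\alpha d+o(1)}$.*
2. *If $\alpha d>1$, then*
$$E_n\sim\frac{1-q}{(1+\kappa)\mu}(\log n)^{1+\kappa},\tag{2.1}$$
$$\bar\tau_j-\tau_j\sim\frac{q}{1-q}\,\frac{\mu\,\tau_j}{(\log\tau_j)^\kappa},\qquad \tau_{j+1}-\bar\tau_j\sim\frac{\mu\,\tau_j}{(\log\tau_j)^\kappa}.$$
*The cutoff oscillates between two scales:*
$$(\lambda-o(1))\,\sigma_n^2\log n\le f_n-f^*\le n^{-1/d+o(1)}.$$
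*The lower bound is attained along the escapes, and the upper bound along the entries.*
3. *If $\alpha d=1$ and the restarts are uniform, then (2.1) holds with its right-hand side multiplied by $1+\theta$, where*
$$\theta=m\,\sigma_0^d\,\frac{|\{x:x^\top Hx\le2\}|}{|\mathfrak X|}.$$

**Remark 2.4.** The limit $\lambda\alpha d$ is the critical constant of Theorem 2.1, whatever the quantile $q$. The rule finds it using ranks alone. Also, cooling too fast makes the cutoff less accurate. The best exponent in a bound on $f_n-f^*$ valid for all large $n$ rises to $2/d$ as $\alpha\uparrow1/d$, and equals $1/d$ for every $\alpha>1/d$.

## 3. Proofs

Normalize $x^*=0$ and $f^*=0$, and write $v_n=f(X_n)$. There are finitely many critical points, so level sets are null and the $v_n$ are almost surely distinct. In almost sure statements, implied constants and "large $n$" may depend on the path. A probability is *overwhelming* if it is $1-O(n^{-p})$ for every $p$.

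As $h\downarrow0$, Taylor's formula gives
$$|\{f\le h\}|\sim|\{x:x^\top Hx\le2\}|\,h^{d/2}.\tag{3.1}$$
Hence a restart lands in each of $\{f\le h\}$ and $\{h<f\le2h\}$ with conditional probability comparable to $h^{d/2}$.

We use two standard facts about adapted events with conditional probabilities $p_k$. If all $p_k\ge p$, their count stochastically dominates a binomial variable. By *Lévy's lemma* [13, Section 12.15], almost surely their count is finite if $\sum p_k<\infty$, and is asymptotic to $\sum_{k\le n}p_k$ otherwise.

### 3.1. Property One: Gaussian Fluctuations near the Minimizer

This subsection needs only the conditions on $\sigma_n$ in Theorem 2.1, with any $\alpha>0$. Let $A=I-\eta H$, so that $\|A\|<1$. Extend $\psi_n$ to all integers and define the stationary ergodic sequences
$$Z_n=\sum_{i\ge0}A^i\psi_{n-1-i},\qquad Q_n=\tfrac12Z_n^\top HZ_n .$$
Each $Q_n$ has the law of $Q$. With overwhelming probability,
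$$|\psi_n|,\ |Z_n|\le\log n,\tag{3.2}$$
so this holds almost surely for large $n$.

**Lemma 3.1.** *There are $R,B,C>0$ and $\rho<1$ with the following property. Let $k$ be large, $n\ge k$ and $|X_k|\le R$. Suppose that $k,\dots,n-1$ are descent times and that (3.2) holds on $[k,n]$. Then:*

1. *$v_{i+1}\le\rho v_i+C\sigma_i^2|\psi_i|^2$ for $k\le i<n$.*
2. *If $n-k\ge B\log n$, then $|v_n/\sigma_n^2-Q_n|\le1/\log n$.*
3. *If $|X_k-\sigma_kZ_k|\le\sigma_k$, then $v_n/\sigma_n^2\le(\sqrt{Q_n}+C)^2$.*

*The same holds at any other local minimizer, after centering there and using its Hessian.*

*Proof.* The map $T(x)=x-\eta G(x)$ is a contraction on a small ball $|x|\le R$. Since $\sigma_i\log i\to0$, the iterates stay in this ball. On it, $f$ and $|G|^2$ are both comparable to $|x|^2$. The Lipschitz bound, B1 and Young's inequality give, for all $x$ and $w$,
$$f(T(x)+w)\le f(x)-c|G(x)|^2+C|w|^2.\tag{3.3}$$
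This proves part 1. Next,
$$X_{i+1}-\sigma_{i+1}Z_{i+1}=[T(X_i)-T(\sigma_iZ_i)]+[T(\sigma_iZ_i)-\sigma_iAZ_i]+(\sigma_i-\sigma_{i+1})Z_{i+1}.$$
The last two terms are $O(\sigma_ii^{-\gamma_0})$, where $\gamma_0=\min(\alpha,1)/2$. Iterating gives
$$|X_n-\sigma_nZ_n|\le\rho^{n-k}|X_k-\sigma_kZ_k|+C\sigma_nn^{-\gamma_0}.$$
For large $B$, parts 2 and 3 follow from $f(x)=\frac12x^\top Hx+O(|x|^3)$. ∎

Call $n$ *settled* if the $\lceil B\log n\rceil$ preceding times are all descent times. Call it *transient* if $n-1$ is a descent time but $n$ is not settled.

Call a restart at time $k$ *aligned* if $|\phi_k-\sigma_{k+1}Z_{k+1}|\le\sigma_{k+1}$. Given the past and the whole sequence $\psi$, a late restart is aligned with probability at least $c\sigma_k^d$, provided (3.2) holds at $k+1$.

**Lemma 3.2.** *We have $\mathbb P(Q>t)=e^{-t/\lambda+o(t)}$. For $0<u<\lambda$ and $\epsilon>0$:*

1. *With overwhelming probability, every interval of length $n^{u/\lambda+\epsilon}$ in $[1,2n]$ contains a $k$ with $Q_k>u\log n$.*
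2. *Almost surely, $\#\{k\le n:Q_k>u\log k\}\le n^{1-u/\lambda+\epsilon}$ for large $n$, and $\limsup Q_n/\log n\le\lambda$.*

*Proof.* The variable $2Q/\lambda$ lies between a $\chi_1^2$ and a $\chi_d^2$ variable, which gives the tail. Part 2 follows from Markov's inequality along $n=2^j$ and the Borel–Cantelli lemma.

For part 1, let $Y_k$ be the standardized component of $Z_k$ along an eigenvector with $\lambda_i=\lambda$. Then $Q_k\ge\lambda Y_k^2/2$. Given $(Y_i)_{i\le k-J}$, the variable $Y_k$ is Gaussian, with variance tending to one as $J\to\infty$. A two-sided Gaussian tail is smallest when the mean is zero. So, for a large fixed $J$, the event $Q_k>u\log n$ has conditional probability at least $n^{-u/\lambda-\epsilon/2}$. Testing every $J$-th index shows that a given interval fails with probability at most $\exp(-cn^{\epsilon/2})$. A union bound finishes the proof. ∎

### 3.2. Property Two: The Cutoff Finds the Global Minimum

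In this subsection and the next we assume B3. With $N_n(h)=\#\{k\le n:v_k\le h\}$, it says that
$$f_n\le h\iff N_n(h)>qn.\tag{3.4}$$

**Lemma 3.3.** *Almost surely there are infinitely many restarts.*

*Proof.* Suppose that all large $n$ are descent times. By (3.3),
$$v_{n+1}\le v_n-c|G(X_n)|^2+o(1).$$
Thus $v_n$ crosses any closed interval of regular values upward only finitely often, and by A1 it cannot tend to infinity. So $v_n$ converges. It follows that $G(X_n)\to0$ and $X_{n+1}-X_n\to0$, and hence that $X_n$ converges to a critical point $z$.

We exclude unstable $z$ by the usual stable-manifold argument; compare [10]. Split $\mathbb R^d=V_u\oplus V_s$ into the expanding and contracting subspaces of $DT(z)$, and suppose $V_u\ne\{0\}$. In a small ball around $z$, the difference $w$ of two orbits driven by the same noise preserves the cone $|w_s|\le|w_u|$, and in that cone $|w_u|$ grows geometrically. For fixed $(\psi_i)_{i\ge k}$, the set of starting points whose orbits never leave the ball therefore meets each translate of $V_u$ at most once. This set is null. Since $X_k$ has a density and is independent of $(\psi_i)_{i\ge k}$, this case has probability zero.

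So $z$ is a local minimizer. Lemma 3.1 gives $v_n-f(z)=\sigma_n^2(Q_n+o(1))$, with $Q_n$ defined at $z$. By the ergodic theorem, for small $\epsilon$ and large $K$, eventually more than $qn$ indices $k\in[\epsilon n,n]$ have $Q_k\le K$. Hence $f_n-f(z)=O(\sigma_n^2)$. As $Q_n$ is unbounded, a restart must occur, which is a contradiction. ∎

Let $M_n$ be the number of restart times up to $n$, and let $y_j$ be the objective value produced by the $j$-th restart.

**Lemma 3.4.** *If $0<\gamma<\min(2\alpha,1/d)$, then almost surely $f_n\le2M_n^{-\gamma}$ for large $n$.*

*Proof.* Put $h=M^{-\gamma}$, so that $h^{d/2}\sqrt M$ is a positive power of $M$. By binomial comparison and Borel–Cantelli, the following hold almost surely for all large $M$:

- some $j\in[M-\sqrt M,M)$ has $y_j\le h$;
- at least $2\sqrt M$ indices $i\le M/2$ have $h<y_i\le2h$.

Let $M_n=M$, take such a $j$, and let $n'\le n$ be the $(j+1)$-th restart time. Since $\gamma<2\alpha$, Lemma 3.1(1) keeps the objective at most $h$ from the $j$-th restart until time $n'$. Hence $f_{n'}\le v_{n'}\le h$, and (3.4) gives
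$$N_{n'}(2h)>qn'+2\sqrt M.$$

Suppose that $k\in(n',n]$ is the first time with $f_k>2h$. Every $i\in(n',k)$ with $v_i>2h$ is a restart time, and there are fewer than $\sqrt M$ of those. Therefore
$$N_k(2h)\ge N_{n'}(2h)+(k-n')-\sqrt M-1>qk,$$
which contradicts (3.4). ∎

In particular $f_n\to0$. All late descent steps thus take place near $x^*$, and
$$v_k=\sigma_k^2(Q_k+o(1))\quad\text{along the settled times.}\tag{3.5}$$

### 3.3. Property Three: The Surplus of Descent Steps Determines the Cutoff

Define the surplus $S_n=\#\{\text{descent times}\le n\}-qn$, and put
$$U_n(h)=\#\{k\le n:k\text{ settled},\ v_k>h\},\qquad W_n(h)=\#\{j\le M_n:y_j\le h\}.$$
Each time $k\ge2$ is settled, is transient, or follows a restart. There are $O(E_n\log n)$ transient times up to $n$. Sorting the $\lfloor qn\rfloor+1$ values not exceeding $f_n$ into these three classes gives
$$S_n=U_n(f_n)-W_n(f_n)+O(1+E_n\log n).\tag{3.6}$$

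By Lemma 3.4, both $E_n$ and $W_n(f_n)$ are at most $O(1)+\#\{j\le n:y_j\le2j^{-\gamma}\}$. Lévy's lemma therefore provides $\delta>0$ such that
$$E_n\log n+W_n(f_n)=O(n^{1-\delta}).\tag{3.7}$$

**Lemma 3.5.** *Almost surely $S_n=o(n)$.*

*Proof.* Equations (3.6) and (3.7) give $S_n\ge-O(n^{1-\delta})$. Fix $\epsilon\in(0,1-q)$. By (3.5) and the ergodic theorem, there is a $K$ with $U_n(K\sigma_n^2)\le\epsilon n/2$ for large $n$. So $S_n\ge\epsilon n$ forces $f_n\le K\sigma_n^2$. A late settled descent time with $S_k\ge\epsilon k$ must then have $Q_k\le K+1$.

Within one run of descent times, such times are consecutive, because $S_k-\epsilon k$ increases along the run. By Lemma 3.2(1), each run contains at most $n^{\delta/2}$ of them up to time $n$. By (3.7), there are thus only $O(n^{1-\delta/2})$ descent times $k\le n$ with $S_k\ge\epsilon k$.

The quantity $(S_k-\epsilon k)^+$ increases only at these times, and by at most one. Hence $S_n\le\epsilon n+o(n)$. ∎

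The next lemma reduces the whole history to the single number $S_n$.

**Lemma 3.6.** *Almost surely,*
$$S_n=(1+o(1))\,qm\,(\sigma_0^2/f_n)^\kappa-W_n(f_n)+O(1+E_n\log n).\tag{3.8}$$

*Proof.* Let $\chi_k$ be the indicator that $k$ is settled. By Lemma 3.5 and (3.7), this sequence has density $q$ and changes value $o(n)$ times up to $n$.

Fix $t$ and put $b_k=\mathbf 1_{Q_k>t}-\mathbb P(Q>t)$. For fixed $J$,
$$\sum_{k\le n}\chi_kb_k=\sum_{k\le n}\chi_k\frac{b_{k+1}+\dots+b_{k+J}}J+o(n).$$
By the ergodic theorem, the absolute value of the right-hand side is at most $n\,\mathbb E|b_1+\dots+b_J|/J+o(n)$. Letting $J\to\infty$, we obtain, simultaneously for all rational $t$,
$$\#\{k\le n:k\text{ settled},\ Q_k>t\}=\big(q\,\mathbb P(Q>t)+o(1)\big)n.\tag{3.9}$$
Consequently $\liminf U_n(K\sigma_n^2)/n>0$ for every $K$. Since $U_n(f_n)=o(n)$, it follows that $f_n/\sigma_n^2\to\infty$.

Put $x=(\sigma_0^2/f_n)^\kappa$. Then $x\to\infty$ and $x=o(n)$. For settled $k$, the inequality $v_k>f_n$ reads $Q_k+o(1)>(k/x)^{2\alpha}$. By (3.9) and upper and lower Riemann sums, the indices $k\le Kx$ contribute
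$$qx\int_0^K\mathbb P(Q^\kappa>s)\,ds+o(x)$$
to $U_n(f_n)$. The remaining indices contribute at most
$$\sum_{k>Kx}(x/k)^2(Q_k+1)^{2\kappa}\le Cx/K,$$
by the ergodic theorem and summation by parts. Letting $K\to\infty$ gives $U_n(f_n)\sim qmx$. Now apply (3.6). ∎

With $w_n=qmn(\log n)^{-\kappa}$, equations (3.7) and (3.8) yield
$$S_n/w_n=(1+o(1))\,t_n^{-\kappa}+o(1).\tag{3.10}$$

**Lemma 3.7.** *Let $a^*=\lambda\min(\alpha d,1)$. Almost surely $\liminf t_n\ge a^*$. If $\alpha d<1$, then also $\limsup t_n\le a^*$.*

*Proof.* Divide time into consecutive windows $(n,n+\ell]$ with $\ell=\lfloor n^{1-\epsilon}\rfloor$, where $\epsilon$ is small. For $u>0$, let $D_k=S_k-u^{-\kappa}w_k$. Across a late window, $w$ changes by $o(\ell)$ and $D$ changes by at most $\ell$.

*Lower bound.* Take $u<u'<a^*$, and suppose $D_n\ge0$ at the start of a window. By (3.10), $t_k\le u'$ throughout the window.

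An entry at such a time $k$ requires a restart value below $u'\sigma_k^2\log k$. By Lévy's lemma, the window contains at most $n^{1-a^*/\lambda+\epsilon}$ entries. By (3.5) and Lemma 3.2(1), each run of descent times meets the window in at most $n^{u'/\lambda+\epsilon}$ points. For small $\epsilon$, the window therefore contains $o(\ell)$ descent times.

So $D$ falls by at least $q\ell/2$ over any late window that starts with $D\ge0$. It follows that $D_n\le2n^{1-\epsilon}$ eventually. By (3.10), $\liminf t_n\ge u$.

*Upper bound.* Let $\alpha d<1$ and $a^*<u''<u'<u<\lambda$. If $D_n\le0$ at the start of a window, then $t_k\ge u'$ throughout it.

Condition on $\psi$ and apply Borel–Cantelli. For large $n$, any $n^{\alpha d+\epsilon}$ consecutive restarts in $[n,2n]$ include an aligned one. If the next restart time $k$ after an aligned one lies in the window, Lemma 3.1(3) gives $Q_k>u''\log k$. By Lemma 3.2(2), the number of restarts in the window is therefore
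$$O\big(n^{\alpha d+\epsilon}\,n^{1-u''/\lambda+\epsilon}\big)=o(\ell).$$

So $D$ rises by at least $(1-q)\ell/2$ over the window. It follows that $D_n\ge-2n^{1-\epsilon}$ eventually, and $\limsup t_n\le u$. ∎

### 3.4. Proof of the Main Theorems

*Proof of Theorem 2.1.* We may assume (3.2) on $[n/2,n+1]$.

For part 1, take $\lambda\alpha d<u<a$ and $\ell=n^{\alpha d+\epsilon}$. Outside an event of probability at most $n^{\alpha d-u/\lambda+2\epsilon}$, we have $Q_k\le u\log k$ on $[n-\ell,n]$. By Lemma 3.1, no restart time in this interval is then settled, and no aligned restart in it is followed by another restart in it.

If $n$ is a restart time, every descent run in the interval must therefore have length $O(\log n)$. So the interval contains at least $c\ell/\log n$ restarts before $n$, none of them aligned. This has probability at most $\exp(-n^{\epsilon/2})$. If $n$ is a descent time, then $|X_n|\le C\sigma_n\sqrt{\log n}$. Letting $u\uparrow a$ and $\epsilon\downarrow0$ proves part 1.

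For part 2, take $\ell=n^{a/\lambda+\epsilon}$ with $a/\lambda+\epsilon<\alpha d$. An entry occurs in $[n-2\ell,n]$ with probability at most $\ell n^{-\alpha d+o(1)}\to0$. If there is none and $n$ is a descent time, then $[n-\ell,n]$ consists of settled descent times. This forces $Q_k\le(a+o(1))\log n$ on that interval, which Lemma 3.2(1) excludes with overwhelming probability. ∎

*Proof of Theorem 2.2.* Lemmas 3.3–3.5 give $f_n\to0$ and the density $q$. The iterates produced by descent steps tend to $x^*$. The others are restart points, and each lies within $\epsilon$ of $x^*$ with conditional probability at most $C\epsilon^d$. The law of large numbers gives both occupation statements. Taking expectations rules out convergence in probability. ∎

*Proof of Theorem 2.3.* If $\alpha d<1$, Lemma 3.7 gives the limit of $t_n$. A late restart value $v_k$ is then accepted if $v_k\le\sigma_k^2$, and rejected if $v_k\ge\lambda\sigma_k^2\log k$. Restarts have density $1-q$, so Lévy's lemma gives $E_n=n^{1-\alpha d+o(1)}$.

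Assume from now on that $\alpha d\ge1$. Then $\liminf t_n\ge\lambda$.

**Step 1: escapes.** At an escape $k$ we have $v_k>v_{k-1}$. Otherwise $N_k(v_k)\le N_{k-1}(v_{k-1})\le qk$, and $k$ would be a descent time. Lemma 3.1(1) now gives
$$(1-\rho)v_k\le C\sigma_{k-1}^2|\psi_{k-1}|^2.$$
Since $v_k\ge f_k$, every late escape requires $|\psi_{k-1}|^2\ge c\log k$. This event has conditional probability $O(k^{-2c'})$ for some $c'>0$.

Whether $k$ is transient is known before $\psi_{k-1}$ is drawn. By Lévy's lemma, the number of transient escapes up to $n$ is
$$O\Big(1+\sum_{\tau_j\le n}\tau_j^{-c'}\Big).\tag{3.11}$$
This is $o(E_n)$, since $E_n\to\infty$ by Theorem 2.2.

A settled escape has $Q_k\ge(\lambda-o(1))\log k$, so Lemma 3.2(2) allows only $n^{o(1)}$ of them. Hence $E_n=n^{o(1)}$, and (3.11) is bounded. All late escapes are therefore settled, and satisfy $t_k\le(Q_k+o(1))/\log k$. With Lemma 3.2(2) and (3.10), we conclude that
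$$t_{\bar\tau_j}\to\lambda,\qquad S_{\bar\tau_j}\sim q\mu\,\bar\tau_j(\log\bar\tau_j)^{-\kappa}.\tag{3.12}$$

**Step 2: entries.** Put $r_j=S_{\tau_{j+1}}/S_{\bar\tau_j}$. The surplus falls by $q$ at each restart time and rises by $1-q$ at each descent time. Thus
$$\tau_{j+1}-\bar\tau_j=\frac{S_{\bar\tau_j}-S_{\tau_{j+1}}}{q}+O(1),\qquad \bar\tau_{j+1}-\tau_{j+1}=\frac{S_{\bar\tau_{j+1}}-S_{\tau_{j+1}}}{1-q}+O(1).\tag{3.13}$$
Since $S_n=o(n)$, we have $\bar\tau_{j+1}\sim\bar\tau_j$. By (3.10), $\liminf r_j\ge0$.

If $\alpha d>1$, then $\sum_k(K\sigma_k^2\log k)^{d/2}<\infty$ for every $K$. So only finitely many entries have $t_k\le K$. By (3.10), $r_j\to0$.

Next let $g_n$ be the $\lfloor q(n+1)\rfloor$-th smallest of $v_1,\dots,v_n$. A restart at time $n$ produces an entry exactly when $f(\phi_n)<g_n$, and in that case $f_{n+1}=g_n$. Let $p_n$ be the conditional probability of this event. We have $g_n\le f_n$, and their ranks differ by at most one. The proof of (3.8) therefore applies to $g_n$ as well.

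Suppose that $\alpha d=1$ and the restarts are uniform. Then $\kappa=d/2$. By (3.1) and (3.8), $p_n\sim q\theta/S_n$ as long as $S_n/w_n$ is bounded away from zero.

Realize the acceptance decisions with independent standard exponential variables $e_j$. The run of restarts beginning at $\bar\tau_j$ ends when its accumulated sum of $-\log(1-p_n)$ reaches $e_j$, and each restart point is drawn conditionally on the decision. For fixed $\epsilon>0$, while $S_n\ge\epsilon S_{\bar\tau_j}$, this sum equals $\theta\log(S_{\bar\tau_j}/S_n)+o(1)$. Hence $r_j-e^{-e_j/\theta}\to0$.

Setting $\theta=0$ when $\alpha d>1$, we obtain in both cases
$$\frac1J\sum_{j\le J}(1-r_j)\to\frac1{1+\theta}.\tag{3.14}$$

**Step 3: counting cycles.** Equations (3.12) and (3.13) give the stated run lengths for $\alpha d>1$. In both cases they also give
$$(\log\bar\tau_{j+1})^{1+\kappa}-(\log\bar\tau_j)^{1+\kappa}=\frac{(1+\kappa)\mu}{1-q}(1-r_j)+o(1).$$
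Summing and using (3.14) proves (2.1) and part 3.

**Step 4: the peaks of the cutoff.** Let $\alpha d>1$. Lemma 3.4 and $M_n\sim(1-q)n$ give $f_n\le n^{-1/d+o(1)}$.

Fix $\epsilon\in(0,1/2)$ and put $h_n=n^{-(1+2\epsilon)/d}$. By Lévy's lemma,
$$W_n(h_n)\le\#\{j\le n:y_j\le h_j\}=O(n^{1/2-\epsilon}).$$
Consider a late restart time with $g_n\le h_n$. We have $p_n\le Cg_n^{d/2}$, so (3.8) for $g_n$ leaves two possibilities:

- $|S_n|\le Cn^{1/2-\epsilon}$ and $p_n\le Cn^{-1/2-\epsilon}$;
- $S_n>Cn^{1/2-\epsilon}$ and $p_n\le C'S_n^{-\alpha d}$.

During the $j$-th run of restarts, $S_n$ falls by $q$ per step and $n\sim\bar\tau_j$. The sum of these $p_n$ over the run is therefore
$$O\big(\bar\tau_j^{-2\epsilon}+\bar\tau_j^{-(1/2-\epsilon)(\alpha d-1)}\big).$$
By (2.1), this is summable in $j$. Lévy's lemma shows that only finitely many entries $n+1$ have $f_{n+1}=g_n\le h_n$. Hence $f_{\tau_j}=\tau_j^{-1/d+o(1)}$. ∎

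## 4. Examples

### 4.1. The Prescribed Schedule

The theorem of [4] takes sublevel sets of volume $|\Omega_n|\sim|\Omega_0|n^{-\alpha'}$ and noise $\sigma_n=c_0|\Omega_n|^{1/d}/\sqrt{\log n}$, where $c_0$ is the radius of a ball of unit volume. By (3.1), this is the case $\alpha d=\alpha'$ and $a=(\det H)^{1/d}/2$ of Theorem 2.1. Under our assumptions, the threshold for convergence among $\alpha'\in(0,1)$ is therefore
$$\alpha'_c=\tfrac12(\det H)^{1/d}\,\eta\,\big(2-\eta\max_i\beta_i\big).$$
For $H=\beta I$ and $\eta=1/\beta$, this equals $1/2$. The sufficient condition in [4] never allows more than $1/32$.

### 4.2. The Rastrigin Experiments

The test functions of [4] are $\sum_i(1-\cos x_i+cx_i^2)$ with $c\in\{0.01,0.03,0.05\}$. They satisfy A1–A2, and the step $\eta=1$ satisfies B1. Their Hessian at $x^*$ is a multiple of the identity, so $\mu=\Gamma(d/2+\kappa)/\Gamma(d/2)$. Both parameter choices used there lie in the oscillating regime.

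| Parameters ($q=1/2$) | Escapes up to time $n$ | Length of a stay, or of an absence, near time $n$ |
|---|---|---|
| $d=2,\ \alpha=1$ | $\sim\frac{2}{3\sqrt\pi}(\log n)^{3/2}$ | $\sim\frac{\sqrt\pi}{2}\,n/\sqrt{\log n}$ |
| $d=10,\ \alpha=1/2$ | $\sim\frac1{20}(\log n)^2$ | $\sim5n/\log n$ |

Success frequencies close to one are reported in [4] at finite horizons. Our results are asymptotic, and we have not rerun those experiments. They show that, under B1–B3, such frequencies cannot persist for the current iterate. The best iterate so far does converge, since its value is at most $f_n$.

## 5. Conclusion and Future Directions

A running quantile finds the global minimum value at an algebraic rate without prior information about it, but it never lets the iterates converge. With slow cooling it settles on the critical schedule. With fast cooling it oscillates between the noise level and the scale $n^{-1/d}$.

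We have not decided whether the law of $X_n$ converges without averaging in time. For $\alpha d>1$, an extreme-value heuristic suggests that each cycle length has relative fluctuations of order $1/\log n$. By (2.1), their squares would be summable exactly when $\alpha>1/2$. We therefore conjecture a second transition within the oscillating regime: the oscillation forgets its phase for $\alpha\le1/2$ and remembers it forever for $\alpha>1/2$. A dichotomy between mixing and lasting memory is known for the hiring problem [8].
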